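# Dual Speedy Learning: Planning with Features for a Single Occupancy Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *dual speedy learning* (DSL), an algorithm for discounted MDPs with general state spaces and finitely many actions. It is derived from speedy Q-learning, but it approximates no value function. DSL needs $d$ features and a simulator that can be restarted from a reference distribution. We prove that it competes, in expectation, with every policy whose occupancy density is linear in the features, with no structural assumption on the values or the dynamics. For rewards in $[0,1]$ and horizon $\beta=1/(1-\gamma)$, accuracy $\epsilon$ takes $O(B^2\beta^5/\epsilon^2)$ expected simulator calls, where $B$ is the coefficient norm times the root mean square feature norm. A variant that restarts from its own occupancy estimate needs $\tilde O(d\beta^5/\epsilon^2)$ calls, whatever the norms. When an optimal occupancy is a mixture of $d$ known distributions, we show that the minimax number of calls at constant confidence is $\Theta(d\beta^5/\epsilon^2)$, for $d\ge\beta\ge64$ and $\epsilon\le\beta/96$. In the same setting, no number of independent one-step transitions is enough.

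## 1 Introduction

Speedy Q-learning (SQL) [7] is an incremental reinforcement learning (RL) algorithm that averages its sampling errors instead of propagating them one by one. It finds an $\epsilon$-optimal action-value function of a finite Markov decision process (MDP) in $\tilde O(\beta^4/\epsilon^2)$ sweeps. The finite case is now well understood: the minimax rate is $\tilde\Theta(\beta^3/\epsilon^2)$ samples per state-action pair [8], and model-free methods attain it at every accuracy [13].

Azar et al. [7] also proposed extending SQL to large or continuous spaces, along the lines of fitted value iteration [23]. That route needs a function class that approximates the Bellman backup of each of its members. One would prefer to assume, as in supervised learning, only that the class contains the object being sought. For value functions this fails. Planning with a simulator can take exponentially many calls even when $Q^*$ is linear in known features [27].

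In this paper, we show that such an assumption does suffice for the dual object, the discounted state-action occupancy of a good policy. We obtain four results.

- **One realizable occupancy suffices.** Given a simulator with restarts from a reference distribution, DSL competes with any policy whose occupancy density is linear in $d$ features. It stores $O(d)$ parameters and needs no tuning. Approximation error enters linearly, in total variation, with no factor of $d$ (Theorem 1).
- **The number of calls can be made independent of coverage.** If restarts may be drawn from any distribution in the span of the features, then $\tilde O(d\beta^5/\epsilon^2)$ calls suffice (Theorem 2).
- **The fifth power of the horizon is optimal.** For mixtures of $d\ge\beta$ known distributions, with $\beta$ large and $\epsilon/\beta$ small, our upper and lower bounds agree up to a constant. Independent one-step transitions do not suffice at all (Theorem 3).
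- **SQL itself extends to arbitrary features in a weaker sense.** From one-step transitions, it makes the Bellman residual orthogonal to the features at the rate $1/\sqrt T$ (Theorem 4).

Linear approximation of occupancies has been studied before. The closest work is that of Abbasi-Yadkori et al. [1], whose benchmark and policy parametrization we adopt. Their algorithm needs sums over the *predecessors* of a state, which a simulator does not supply. Sample-based methods typically test the flow constraints against a second class, of value functions, and make assumptions on that class too [4, 10, 30]. DSL never tests the flow constraints. Its analysis combines the performance difference identity [18], the reduction of MDPs to online learning [14], and Blackwell's approachability argument [11] as used in regret matching [16] and for sleeping experts [12].

Section 2 fixes the notation. Section 3 describes the algorithms, states the results and compares them with earlier work. The proofs are in Section 4, and Section 5 lists some remaining questions.

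## 2 Preliminaries

For a finite signed measure $\nu$, we write $\nu(f)=\int f\,d\nu$, we let $\nu^-$ be its negative part, and we let $\|\nu\|_1$ be the total mass of $|\nu|$. The Euclidean norm is $\|\cdot\|$, and $t^\pm=\max(\pm t,0)$.

We consider a discounted MDP $(\mathcal X,\mathcal A,P,r,\gamma)$ with initial distribution $\rho$. We put $\mathcal Z=\mathcal X\times\mathcal A$, $\beta=1/(1-\gamma)$ and $V_{\max}=\beta R_{\max}$.

**Assumption 1 (Regularity and access).** The space $\mathcal X$ is standard Borel, $\mathcal A$ is finite, $0\le r\le R_{\max}$, and all maps are measurable. A simulator call at $z\in\mathcal Z$ returns $r(z)$ and an independent sample from $P(\cdot|z)$. The learner can draw from a distribution $\mu$ on $\mathcal Z$. At every state it can evaluate the action probabilities $\mu(\cdot|x)$ and a feature map $\phi:\mathcal Z\to\mathbb R^d$ with $\kappa^2:=\mu(\|\phi\|^2)<\infty$.

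Let $J(\pi)$ be the expected discounted return of a policy $\pi$ started from $\rho$. A policy is $\epsilon$-optimal if $J(\pi)\ge\sup_{\pi'}J(\pi')-\epsilon$. For a stationary policy, $V^\pi$ and $Q^\pi=r+\gamma PV^\pi$ are its value functions, and $A^\pi(x,a)=Q^\pi(x,a)-V^\pi(x)$ is its advantage. We also use $(\mathcal MQ)(x)=\max_aQ(x,a)$ and the Bellman operator $\mathcal TQ=r+\gamma P\mathcal MQ$.

The *occupancy* of a policy is the distribution
$$\omega^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi_\rho\big((x_t,a_t)\in\cdot\,\big).$$
For a signed measure $\nu$ on $\mathcal Z$ with state marginal $\bar\nu$, define the flow defect $\Delta(\nu)=(1-\gamma)\rho+\gamma\nu P-\bar\nu$. Every policy satisfies
$$J(\pi)=\beta\,\omega^\pi(r),\qquad \Delta(\omega^\pi)=0.\tag{1}$$

Our benchmark is the return promised by $\nu$, less a penalty for not being an occupancy:
$$L(\nu)=\beta\,\nu(r)-\beta V_{\max}\big(\|\Delta(\nu)\|_1+2\|\nu^-\|_1\big).$$
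Let $e=\|\nu-\omega^\pi\|_1$. Then $\nu(r)\ge\omega^\pi(r)-R_{\max}e$, $\|\Delta(\nu)\|_1\le(1+\gamma)e$ and $\|\nu^-\|_1\le e$. Since $R_{\max}+\gamma V_{\max}=V_{\max}$, it follows that
$$L(\nu)\ge J(\pi)-4\beta V_{\max}\|\nu-\omega^\pi\|_1\quad\text{for every policy }\pi.\tag{2}$$

A vector $\theta\in\mathbb R^d$ defines a function $w_\theta=\langle\theta,\phi\rangle$, a signed measure $\nu_\theta=w_\theta\,\mu$, and a stationary policy
$$\pi_\theta(a|x)=\frac{\mu(a|x)\,w_\theta^+(x,a)}{\sum_{a'}\mu(a'|x)\,w_\theta^+(x,a')}.\tag{3}$$
When the denominator is zero, we set $\pi_\theta(\cdot|x)=\mu(\cdot|x)$. We call a policy $\pi$ *realizable* if $\omega^\pi=\nu_\xi$ for some $\xi\in\mathbb R^d$.

## 3 Dual Speedy Learning

We first derive the algorithms from SQL. We then state the upper and lower bounds and relate them to existing results.

### 3.1 Dual Speedy Learning Algorithm

With $\alpha_k=1/(k+1)$ and $Q_{-1}=Q_0=0$, the tabular SQL update can be written as $Q_{k+1}=(1-\alpha_k)Q_k+\alpha_kD_k$, where
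$$D_k(x,a)=r(x,a)+\gamma W_k(y_k),\qquad W_k=k\,\mathcal MQ_k-(k-1)\,\mathcal MQ_{k-1},\tag{4}$$
and $y_k\sim P(\cdot|x,a)$. Two properties of this rule guide our design.

First, $W_k(y)$ is a convex combination of the numbers $D_{k-1}(y,\cdot)$. Unrolling (4) therefore shows that $D_k$ is an average of sampled returns. A return can be simulated on demand, so it need not be represented.

Second, the differences $D_j-W_{j+1}$ play the role of advantages, and their running sum is nonpositive everywhere:
$$\sum_{j<k}(D_j-W_{j+1})=k(Q_k-\mathcal MQ_k)\le0.$$
To compete with one policy, such an inequality is needed only after integration against that policy's occupancy.

Accordingly, DSL simulates advantages and stores only $d$ moments of their running average.

**Simulating an advantage.** To simulate a return of $\pi$ from $z_0\in\mathcal Z$, draw $t$ with probability $(1-\gamma)\gamma^t$, follow $\pi$ for $t$ transitions, and report $\beta r(z_t)$. The result lies in $[0,V_{\max}]$, has mean $Q^\pi(z_0)$, and costs $\beta$ calls on average. Let $\mathrm{Adv}(\pi,(x,a))$ be a return from $(x,a)$ minus a return from $(x,a')$, where $a'\sim\pi(\cdot|x)$. It has mean $A^\pi(x,a)$ and absolute value at most $V_{\max}$.

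> **Algorithm 1: Dual Speedy Learning (DSL)**
>
> **Input:** $\mu$, $\phi$, $\gamma$, $R_{\max}$, number of iterations $T$
>
> Set $\theta_0:=0$. For $k=0,1,\dots,T-1$:
>
> 1. Draw $z_k\sim\mu$.
> 2. If $w_{\theta_k}(z_k)>0$, set $g_k:=\mathrm{Adv}(\pi_{\theta_k},z_k)\,\phi(z_k)$. Otherwise set $g_k:=V_{\max}\,\phi(z_k)$.
> 3. Set $\theta_{k+1}:=(1-\alpha_k)\theta_k+\alpha_kg_k$.
>
> **Return** $\hat\pi=\pi_{\theta_k}$, with $k$ uniform on $\{0,\dots,T-1\}$.

The output index can be drawn in advance, so only $O(d)$ parameters are stored. Apart from sampling and evaluating $\phi$ and $\mu(\cdot|x)$, the work is $O(d|\mathcal A|)$ operations per simulated step.

**Mirror DSL.** Our second variant restarts from its current estimate of the occupancy.

**Assumption 2 (Convex family).** The set $\Theta\subset\mathbb R^d$ is compact and convex, and has more than one point. For every $\theta\in\Theta$, the measure $\nu_\theta$ is a probability distribution from which the learner can draw.

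Let $F$ be one of the convex functions listed in Theorem 2, and let $B_F(\xi,\theta)=F(\xi)-F(\theta)-\langle\nabla F(\theta),\xi-\theta\rangle$. Mirror DSL starts at the minimizer $\theta_0$ of $F$ on $\Theta$. At step $k$ it draws $z_k\sim\nu_{\theta_k}$ and sets
$$g_k=\frac{\mathrm{Adv}(\pi_{\theta_k},z_k)-V_{\max}}{2V_{\max}}\cdot\frac{\phi(z_k)}{w_{\theta_k}(z_k)},\qquad \theta_{k+1}=\arg\max_{\theta\in\Theta}\big\{\eta\langle g_k,\theta\rangle-B_F(\theta,\theta_k)\big\}.\tag{5}$$
The output is chosen as in Algorithm 1.

**Fitted SQL.** For comparison, we also give a rule that keeps the one-step bootstrapping of SQL. It starts from $\theta_0=0$ and $Q_0=0$. At step $k$ it sets
$$D_k=V_{\max}\mathbf 1\{w_{\theta_k}>0\},\qquad Q_{k+1}=(1-\alpha_k)Q_k+\alpha_kD_k.$$
It then draws $z_k\sim\mu$ and $y_k\sim P(\cdot|z_k)$, and applies step 3 of Algorithm 1 with
$$g_k=\big(r(z_k)+\gamma W_{k+1}(y_k)-D_k(z_k)\big)\,\phi(z_k),\tag{6}$$
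where $W_{k+1}$ is defined as in (4). The function $Q_T$ is stored through $\theta_0,\dots,\theta_{T-1}$. In general it is not linear in the features.

### 3.2 Main Theoretical Results

**Theorem 1.** *Let Assumption 1 hold and let $T\ge1$. DSL makes at most $2\beta T$ simulator calls in expectation, and for every $\xi\in\mathbb R^d$,*
$$\mathbb E\,J(\hat\pi)\ge L(\nu_\xi)-\beta^2R_{\max}\frac{\kappa\|\xi\|}{\sqrt T}.$$
*In particular, for every policy $\pi$,*
$$J(\pi)-\mathbb E\,J(\hat\pi)\le\beta^2R_{\max}\inf_{\xi}\left[\frac{\kappa\|\xi\|}{\sqrt T}+4\,\|\omega^\pi-\nu_\xi\|_1\right].$$

The bound involves only the occupancy of the competitor $\pi$, which need not be optimal. The policies that DSL runs may leave the support of $\mu$, and their value functions may be unrelated to the features.

If the features are orthonormal in $L_2(\mu)$ and $\omega^\pi=\nu_\xi$, then $\kappa^2\|\xi\|^2=d\,(1+\chi^2(\omega^\pi\,\|\,\mu))$. Parts (a) and (b) of the next result remove this coverage factor.

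**Theorem 2.** *Let Assumptions 1 and 2 hold. Mirror DSL makes $2\beta T$ calls in expectation, and*
$$\mathbb E\,J(\hat\pi)\ge\max_{\xi\in\Theta}L(\nu_\xi)-\beta^2R_{\max}\,\varepsilon_T$$
*in each of the following cases.*

*(a) $F$ is a $b$-self-concordant barrier for $\Theta$ within its affine hull, $T\ge\max(4,\,4b\log T)$, and*
$$\eta=\sqrt{b\log T/T},\qquad \varepsilon_T=5\sqrt{b\log T/T}.$$
*A barrier with $b=d$ always exists.*

*(b) $\Theta$ is the probability simplex, $F(\theta)=-2\sum_i\sqrt{\theta_i}$, and*
$$\eta=\sqrt{2/T},\qquad \varepsilon_T=6\sqrt{d/T}.$$

*(c) $\Theta$ is the probability simplex, $F(\theta)=\sum_i\theta_i\log\theta_i$, $C=\mu(\max_i\phi_i)$, and*
$$\eta=\sqrt{2\log d/(CT)},\qquad \varepsilon_T=3\sqrt{C\log d/T}.$$

In (b) and (c), the measures $\nu_\theta$ are the mixtures of $d$ known distributions. The update (5) then reduces to a one-dimensional root search in (b) and has a closed form in (c). In (a) we bound only the simulator calls, since the cost of an update depends on the barrier.

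Part (c) also covers classes with no linear structure. Let $\mathcal W$ be a finite class of probability densities with respect to $\mu$, all bounded by $C$, and use each member as one feature. Then $O(C\log|\mathcal W|\,\beta^5R_{\max}^2/\epsilon^2)$ calls suffice to compete with every policy whose occupancy density lies in the convex hull of $\mathcal W$.

We next state the lower bounds.

**Theorem 3.** *Let $R_{\max}=1$, $\beta\ge64$ and $0<\epsilon\le\beta/96$. For an integer $K\ge2$, put $\ell=1+\lceil2\log_K\lfloor\beta/8\rfloor\rceil$. There are $\ell K+1$ fixed distributions, and a family of MDPs with a continuous state space, $K$ actions and common $r$ and $\rho$, such that in every member the occupancy of an optimal policy is a mixture of these distributions. Suppose that a learner returns an $\epsilon$-optimal policy with probability at least $3/4$ in every member. Then:*

*(a) Its worst-case expected number of simulator calls is at least $10^{-9}K\beta^5/\epsilon^2$. This holds even if it may query arbitrary pairs adaptively and return a history-dependent policy.*

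*(b) Its data cannot consist only of $n$ independent transitions from pairs drawn from a fixed distribution, however large $n$ is.*

**Corollary 1 (Minimax sample complexity).** *Let $R_{\max}=1$, $\beta\ge64$, $d\ge4\log_2\beta$ and $0<\epsilon\le\beta/96$. Consider the worst-case expected number of calls needed to return an $\epsilon$-optimal policy with probability $3/4$, when the learner can draw from every probability distribution of the form $\nu_\theta$.*

*(i) If an optimal policy is realizable with $d$ features, this number is $d\beta^5/\epsilon^2$ up to logarithmic factors.*

*(ii) If its occupancy is a mixture of $d\ge\beta$ known distributions, this number is $d\beta^5/\epsilon^2$ up to absolute constants.*

As usual, confidence $1-\delta$ is obtained by making $O(\log(1/\delta))$ independent runs and comparing their outputs on returns simulated from $\rho$.

Our last result describes what one-step transitions do achieve.

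**Theorem 4.** *Let Assumption 1 hold, let $Q_T$ be the output of fitted SQL, and put $e_T=\mu\big((\mathcal TQ_T-Q_T)\,\phi\big)$. Then*
$$\mathbb E\|e_T\|^2\le\frac{4\kappa^2V_{\max}^2}{T}.$$
*Moreover, a greedy policy $\pi_T$ for $Q_T$ satisfies, for all $\pi$ and $\xi$,*
$$J(\pi)-J(\pi_T)\le\beta\|\xi\|\,\|e_T\|+\beta V_{\max}\|\omega^\pi-\omega^{\pi_T}-\nu_\xi\|_1.$$

The statistical term here keeps the $\beta^4/\epsilon^2$ scaling of SQL. However, the approximation term involves the learner's own occupancy as well as the competitor's. Theorem 3(b) shows that no method using the same data can rely on the competitor's occupancy alone.

### 3.3 Relation to Existing Results

We compare DSL first with methods that approximate values or policies, and then with methods that approximate occupancies.

#### 3.3.1 A Comparison with Value and Policy Approximation

Fitted value iteration needs a small inherent Bellman error and coverage of all policies [23]. When only $Q^*$ is linear, there are exponential lower bounds for MDPs with many actions [27]. The bounds of Theorem 2(a) and (b) do not depend on the number of actions.

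With a local simulator, realizability of $Q^*$ suffices statistically if the MDP also has bounded coverability [22]. That condition concerns the occupancies of all policies.

Policy search with restarts [3, 9, 18] needs coverage of only the competitor. Unless the restart distribution is already close to the competitor's state distribution, its guarantees also need a class that represents the advantage or the greedy policy of each iterate. Krishnamurthy et al. [19] show that agnostic policy learning with restarts is intractable under a bounded density ratio alone. Our results show that having a class that contains the ratio restores tractability.

For orthonormal features, $\|e_T\|$ in Theorem 4 is the norm of the projected Bellman residual. Gradient methods for this quantity, such as Greedy-GQ [21], keep $Q$ linear and are guaranteed only to approach stationary points. Fitted SQL drives it to zero by leaving the linear class. Its threshold rule is akin to herding [28], and the policy bound in Theorem 4 rests on an inequality found in [29].

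#### 3.3.2 DSL vs. Other Occupancy Methods

Abbasi-Yadkori et al. [1] compete with the occupancies in a linear span without assumptions on values. They assume access to individual entries of $P^\top\Phi$, where $\Phi$ is the feature matrix. Their running time is $\tilde O(\epsilon^{-4})$, and their excess loss grows with the square root of the constraint violation. Theorem 1 uses forward simulation, has rate $\epsilon^{-2}$, and is linear in the violation. They also treat average costs, which we do not.

Saddle-point and density-ratio methods use an additional value class, under realizability [4, 30] or realizability and coherence [10]. Some of them work with weaker access than ours. Huang et al. [17] use density features in low-rank MDPs, where every policy has a linear state occupancy. Van der Laan and Kallus [26] dispense with Bellman completeness for the *evaluation* of a given policy.

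We know of no earlier polynomial guarantee for policy optimization from a forward simulator whose only structural assumption is one realizable occupancy. Table 1 summarizes the comparison.

**Table 1:** What each approach assumes.

| Method | Values to be represented | Condition on occupancies | Access |
|---|---|---|---|
| Fitted value iteration [23] | All Bellman backups | All are covered | One-step samples |
| Policy search [3, 9, 18] | Advantage or greedy policy of each iterate | One is covered | Restarts |
| Regularized saddle point [30] | One regularized optimal value | One is realizable | One-step samples |
| Dual linear program [1] | None | One is realizable | Entries of $P^\top\Phi$ |
| DSL | None | One is realizable | Restarts |

A finite MDP is the case of Corollary 1(ii) in which the $d$ distributions are the point masses, and there the rate is $\tilde\Theta(d\beta^3/\epsilon^2)$ [8, 13]. Passing to general distributions therefore costs a factor $\beta^2$, up to logarithms.

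## 4 Analysis

The analysis has four steps. (i) Lemma 1 bounds a running average whose increments do not point, on average, in its own direction. (ii) Lemmas 2 and 3 compare the advantage of $\pi_\theta$ under the competitor's measure and under its own. These give Theorem 1. (iii) We bound the steps of mirror DSL to prove Theorem 2. (iv) Lemmas 5–7 analyze the hard family of Theorem 3. We finish with Corollary 1 and Theorem 4.

Throughout, $\mathbb E_k$ is the expectation given everything drawn before iteration $k$. For DSL and mirror DSL, we abbreviate $\pi_k=\pi_{\theta_k}$.

### 4.1 Upper Bounds

The first lemma is Blackwell's argument [11].

**Lemma 1 (Averaging).** *Let $\theta_0=0$ and $\theta_{k+1}=(1-\alpha_k)\theta_k+\alpha_kg_k$. Suppose that $\mathbb E\|g_k\|^2\le G^2$ and $\mathbb E\langle\theta_k,g_k\rangle\le0$ for all $k$. Then $\theta_T=\frac1T\sum_{k<T}g_k$ and $\mathbb E\|\theta_T\|^2\le G^2/T$.*

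*Proof.* We have $(k+1)\theta_{k+1}=k\theta_k+g_k$, which gives the first claim. Expanding the square gives $\mathbb E\|(k+1)\theta_{k+1}\|^2\le\mathbb E\|k\theta_k\|^2+G^2$. The second claim follows by induction. ∎

The next lemma is the performance difference identity [18], written for signed measures.

**Lemma 2.** *For every stationary policy $\pi$ and every finite signed measure $\nu$ on $\mathcal Z$,*
$$\nu(A^\pi)-2V_{\max}\|\nu^-\|_1\ge(1-\gamma)\big(L(\nu)-J(\pi)\big).$$

*Proof.* For any bounded function $V$ of the state, the definition of $\Delta$ gives
$$\nu(r+\gamma PV-V)=\nu(r)-(1-\gamma)\rho(V)+\Delta(\nu)(V).\tag{7}$$
Take $V=V^\pi$. The left side is $\nu(A^\pi)$, and $\rho(V^\pi)=J(\pi)$. The last term is at least $-V_{\max}\|\Delta(\nu)\|_1$. The claim now follows from the definition of $L$. ∎

The third lemma explains why the flow constraints need not be tested. It holds whether or not $\nu_\theta$ is an occupancy.

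**Lemma 3.** *For every $\theta$, we have $\mu(w_\theta^+A^{\pi_\theta})=0$.*

*Proof.* Fix $x$. By (3), the sum $\sum_a\mu(a|x)w_\theta^+(x,a)A^{\pi_\theta}(x,a)$ is a multiple of $\sum_a\pi_\theta(a|x)A^{\pi_\theta}(x,a)$, which is zero. Integrate over $x$. ∎

**Proof of Theorem 1.** Each iteration simulates at most two returns, which gives the bound on the calls.

Define $h_k(z)=A^{\pi_k}(z)$ if $w_{\theta_k}(z)>0$, and $h_k(z)=V_{\max}$ otherwise. Then
$$\mathbb E_k\,g_k=\mu(h_k\phi),\qquad \mathbb E\|g_k\|^2\le\kappa^2V_{\max}^2,\qquad 0\le h_k-A^{\pi_k}\le2V_{\max}.$$
By Lemma 3,
$$\mathbb E_k\langle\theta_k,g_k\rangle=\mu(w_{\theta_k}^+A^{\pi_k})-V_{\max}\,\mu(w_{\theta_k}^-)\le0.$$
Lemma 1 therefore gives $\mathbb E\|\theta_T\|\le\kappa V_{\max}/\sqrt T$.

On the other hand, for any fixed $\xi$, Lemma 2 gives
$$\mathbb E_k\langle\xi,g_k\rangle=\nu_\xi(h_k)\ge\nu_\xi(A^{\pi_k})-2V_{\max}\|\nu_\xi^-\|_1\ge(1-\gamma)\big(L(\nu_\xi)-J(\pi_k)\big).$$
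Averaging over $k$ and taking expectations, we obtain
$$(1-\gamma)\big(L(\nu_\xi)-\mathbb E\,J(\hat\pi)\big)\le\mathbb E\langle\xi,\theta_T\rangle\le\frac{\kappa\|\xi\|V_{\max}}{\sqrt T}.$$
This is the first claim. The second follows from (2). ∎

For Theorem 2 we recall the following facts [24, Chap. 4; 25, Chap. 2]. Here $\|v\|_\theta^2=\nabla^2F(\theta)[v,v]$, for $v$ parallel to the affine hull of $\Theta$.

**Lemma 4 (Self-concordant barriers).** *Let $F$ be a $b$-self-concordant barrier for $\Theta$, so that $b\ge1$. Let $\theta$ lie in the relative interior of $\Theta$.*

1. *If $\|v\|_\theta<1$, then $\theta+v\in\Theta$.*
2. *If $\theta+v$ lies in the relative interior, then $B_F(\theta+v,\theta)\ge\|v\|_\theta-\log(1+\|v\|_\theta)$.*
3. *If $\xi\in\Theta$ and $0<t\le1$, then $F(t\theta+(1-t)\xi)-F(\theta)\le b\log(1/t)$.*

*Moreover, every convex body of dimension $p\ge1$ has a $p$-self-concordant barrier [20].*

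The three choices of $F$ in Theorem 2 come from the bandit algorithms of [2], [5] and [6], respectively. The point specific to our setting is (11) below: nonnegativity of the densities bounds the importance weights in the local norm.

**Proof of Theorem 2.** By considering a countable dense subset of $\Theta$, we see that outside one $\mu$-null set, $w_\theta(z)\ge0$ for all $\theta\in\Theta$. We ignore that null set.

In all three cases the slope of $F$ is infinite at the relative boundary, so every $\theta_k$ lies in the relative interior. A nonnegative affine function on $\Theta$ that vanishes at such a point vanishes on all of $\Theta$. Hence $w_{\theta_k}(z)=0$ implies $w_\xi(z)=0$ for every $\xi\in\Theta$, and the importance weighting in (5) is unbiased. Since $\nu_\xi$ and $\nu_{\theta_k}$ both have mass one, Lemma 3 gives
$$\mathbb E_k\langle g_k,\xi-\theta_k\rangle=\frac{(\nu_\xi-\nu_{\theta_k})(A^{\pi_k}-V_{\max})}{2V_{\max}}=\frac{\nu_\xi(A^{\pi_k})}{2V_{\max}}.\tag{8}$$

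Whenever $F(\xi)$ is finite, the optimality condition in (5) and the three-point identity for $B_F$ give
$$\eta\langle g_k,\xi-\theta_k\rangle=B_F(\xi,\theta_k)-B_F(\xi,\theta_{k+1})+S_k,\tag{9}$$
where
$$S_k=\eta\langle g_k,\theta_{k+1}-\theta_k\rangle-B_F(\theta_{k+1},\theta_k).$$
Put $R(\xi)=\frac1T\sum_{k<T}\mathbb E\,\nu_\xi(A^{\pi_k})$. We sum (9), apply (8), and use $B_F(\xi,\theta_0)=F(\xi)-F(\theta_0)$ to get
$$R(\xi)\le\frac{2V_{\max}}{\eta T}\Big(F(\xi)-F(\theta_0)+\sum_{k<T}\mathbb E\,S_k\Big).\tag{10}$$
By Lemma 2, $L(\nu_\xi)-\mathbb E\,J(\hat\pi)\le\beta R(\xi)$. It remains to show that $R(\xi)\le V_{\max}\varepsilon_T$ in each case.

*Case (a).* If $\|v\|_{\theta_k}<1$, then both $\theta_k+v$ and $\theta_k-v$ lie in $\Theta$. Their densities are nonnegative, so $|w_v(z_k)|\le w_{\theta_k}(z_k)$. The first factor of $g_k$ in (5) lies in $[-1,0]$. By scaling, we obtain
$$|\langle g_k,v\rangle|\le\|v\|_{\theta_k}\quad\text{for all }v\text{ parallel to the affine hull}.\tag{11}$$
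Since $\eta\le1/2$, Lemma 4 then gives
$$S_k\le\sup_{t\ge0}\{\eta t-t+\log(1+t)\}=-\eta-\log(1-\eta)\le\eta^2.$$
Let $\xi'=\theta_0/T+(1-1/T)\xi$. Then $F(\xi')-F(\theta_0)\le b\log T$, so (10) gives $R(\xi')\le4V_{\max}\sqrt{b\log T/T}$. Finally, because $T\ge4$,
$$R(\xi)-R(\xi')\le2V_{\max}/T\le V_{\max}\sqrt{b\log T/T}.$$

*Case (b).* Here $B_F(\xi,\theta)=\sum_i(\sqrt{\xi_i}-\sqrt{\theta_i})^2/\sqrt{\theta_i}$, and every coordinate of $g_k$ is nonpositive. For scalars $g\le0$, $p>0$ and $q\ge0$, put $t=\sqrt p-\sqrt q$. Since $p-q\le2\sqrt p\,t$,
$$\eta g(q-p)-\frac{t^2}{\sqrt p}\le2\eta|g|\sqrt p\,t-\frac{t^2}{\sqrt p}\le\eta^2g^2p^{3/2}.$$
Thus $S_k\le\eta^2\sum_i\theta_{k,i}^{3/2}g_{k,i}^2$. Using $\theta_{k,i}\phi_i\le w_{\theta_k}$ and $\mu(\phi_i)=1$, we get
$$\mathbb E_kS_k\le\eta^2\sum_i\sqrt{\theta_{k,i}}\le\eta^2\sqrt d.$$
Also $F(\xi)-F(\theta_0)\le2\sqrt d$. Hence (10) gives $R(\xi)\le4\sqrt2\,V_{\max}\sqrt{d/T}$.

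*Case (c).* Here $\theta_{k+1,i}\propto\theta_{k,i}e^{\eta g_{k,i}}$. Since $e^t\le1+t+t^2/2$ for $t\le0$,
$$S_k=\log\sum_i\theta_{k,i}e^{\eta g_{k,i}}-\eta\langle g_k,\theta_k\rangle\le\frac{\eta^2}2\sum_i\theta_{k,i}g_{k,i}^2\le\frac{\eta^2}2\cdot\frac{\max_i\phi_i(z_k)}{w_{\theta_k}(z_k)}.$$
Thus $\mathbb E_kS_k\le\eta^2C/2$. Also $F(\xi)-F(\theta_0)\le\log d$. Hence (10) gives $R(\xi)\le2\sqrt2\,V_{\max}\sqrt{C\log d/T}$. ∎

### 4.2 Lower Bounds

We use a combination lock whose latent state is hidden behind random labels, a device familiar from [15, 19]. In our version, a mistake starts a hidden counter that raises the termination probability very slowly. Never making a mistake is then worth order $\epsilon$, while postponing the first mistake by one step is almost invisible.

**The family.** Put $H=\lfloor\beta/8\rfloor$ and $\sigma=96\epsilon/\beta\in(0,1]$. The assumptions of Theorem 3 give
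$$H\ge8,\qquad H\ge\beta/9,\qquad \ell\le2+2\log_2H\le H,\qquad K^{\ell-1}\ge H^2.$$

The *live* states are the pairs $(i,u)$, with position $i\in\mathbb Z_\ell$ and label $u\in[0,1]$. They give reward $1$. There is also an absorbing state $\bot$ with reward $0$. The actions are $1,\dots,K$. The initial state has position $0$ and a uniform label.

A member of the family is specified by a secret $s\in\{1,\dots,K\}^{\mathbb Z_\ell}$ and, for each position $i$, disjoint nonempty finite sets $U_{i,1},\dots,U_{i,H}\subset[0,1]$. The *counter* of $(i,u)$ is $c$ if $u\in U_{i,c}$, and is $0$ if $u$ lies in none of these sets.

From a state with position $i$ and counter $c$, action $a$ leads to $\bot$ with probability
$$p_c=\frac{1+\sigma c/H}{2\beta}\in\Big[\frac1{2\beta},\frac1\beta\Big].$$
Otherwise it leads to position $i+1$, with a label drawn as follows:

- If $c=0$ and $a=s_i$, the label is uniform on $[0,1]$, so the counter stays $0$ almost surely.
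- In all other cases, the label is uniform on $U_{i+1,\min(c+1,H)}$.

Consider the policy that plays $s_i$ at position $i$ and action $1$ at $\bot$. From $\rho$ it always has the smallest termination probability, so it is optimal. Its occupancy is a mixture of the $\ell K$ distributions $\delta_i\otimes\mathrm{Unif}[0,1]\otimes\delta_a$ and the point mass at $(\bot,1)$. These distributions do not depend on the member.

**Lemma 5 (Cost of a mistake).** *An $\epsilon$-optimal policy, started from $\rho$, stays live and plays $s_0,\dots,s_{\ell-1}$ in its first $\ell$ steps with probability at least $3/4$.*

*Proof.* Put $q_c=\gamma(1-p_c)$, so that $q_0\ge q_c\ge1-2/\beta$. The optimal value $V_c$ of a live state depends only on its counter, and
$$V_0=\frac1{1-q_0},\qquad V_H=\frac1{1-q_H},\qquad V_c=1+q_cV_{c+1}\quad(1\le c<H).$$
We have $1-q_0\le3/(2\beta)$, $1-q_H\le2/\beta$ and $q_0-q_H=\gamma\sigma/(2\beta)$. Therefore $V_0-V_H\ge\gamma\sigma\beta/6$.

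For $1\le c<H$, we also have $V_0-V_c=q_0V_0-q_cV_{c+1}\ge q_c(V_0-V_{c+1})$. It follows that
$$V_0-V_1\ge(1-2/\beta)^H\sigma\beta/6.$$

The loss of any policy is the expected discounted sum of the nonnegative gaps $V^*(x_t)-Q^*(x_t,a_t)$. The first wrong action at a live state has gap $q_0(V_0-V_1)$. If it occurs within the first $\ell$ steps with probability $p$, the loss is therefore at least
$$p\,(1-2/\beta)^{H+\ell}\,\sigma\beta/6\ \ge\ p\,\sigma\beta/12\ =\ 8p\epsilon,$$
where we used $H+\ell\le\beta/4$. Hence $p\le1/8$. The probability of terminating within $\ell$ steps is at most $\ell/\beta\le1/8$, and the claim follows. ∎

We next show that the labels can be made uninformative. The *ideal simulator* for $s$ follows the same rules for positions, counters and termination. However, it gives every live state that it returns a fresh uniform label, and it remembers the counter assigned to that state. Any other live state presented to it has counter $0$.

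For a procedure that makes at most $n$ calls and outputs a guess $\hat s$, let $\mathbb P_s$ be the law of its transcript under this simulator. The transcript includes the procedure's own randomness.

**Lemma 6 (Reduction to the ideal simulator).** *If $\hat s=s$ with probability at least $p$ in every member with secret $s$, then $\mathbb P_s(\hat s=s)\ge p$.*

*Proof.* Let each $U_{i,c}$ consist of $N$ independent uniform points $u_{i,c,1},\dots,u_{i,c,N}$. Almost surely this defines a member. Draw independent uniform indices $j_1,\dots,j_n\in\{1,\dots,N\}$. We implement the true simulator by letting call $t$ use the label $u_{i,c,j_t}$ whenever it must return position $i$ and counter $c\ge1$.

The indices are distinct except with probability at most $n^2/N$. Condition on any distinct values, and run the ideal simulator with the same labels and the same other random choices. No point is used twice, so its transcript has law $\mathbb P_s$.

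Apart from the null event that two labels coincide, the two runs can separate only if a state treated by the ideal simulator as having counter $0$ equals some $(i,u_{i,c,j})$ that has not yet been returned. Given the ideal transcript so far, the unused points are still independent and uniform. This event therefore has probability zero.

Hence $p\le\mathbb P_s(\hat s=s)+n^2/N$. Let $N\to\infty$. ∎

Let $\mathbb P_\circ$ be the law of the transcript under the ideal simulator for which *every* action is wrong. Call a live state a *root* if it was not previously returned by the simulator.

**Lemma 7 (Information per call).** *Suppose that, $\mathbb P_\circ$-almost surely, at most $n_1$ calls are made at live states that are not roots. Then*
$$K^{-\ell}\sum_s\mathrm{KL}(\mathbb P_\circ\,\|\,\mathbb P_s)\le\frac{567\,\sigma^2n_1}{K\beta^3}.$$

*Proof.* Almost surely, each live state in the transcript is reached from a root along a unique path. Suppose that this path starts at position $i$ and uses the actions $a_0,\dots,a_{t-1}$. Let $\tau$ be the length of the longest prefix of these actions that agrees with $s_i,s_{i+1},\dots$.

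The state has counter $\min(t,H)$ under $\mathbb P_\circ$ and counter $\min(t-\tau,H)$ under $\mathbb P_s$. These differ by at most $\min(\tau,H)$, and they agree at roots.

The law of the answer to a call depends on the counter only through the termination probability. For Bernoulli laws, $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, and here $p'(1-p')\ge1/(4\beta)$. The contribution of this call to the chain rule for relative entropy is thus at most
$$4\beta\Big(\frac{\sigma\min(\tau,H)}{2\beta H}\Big)^2\le\frac{81\,\sigma^2\min(\tau,H)^2}{\beta^3}.$$
Calls at roots or at $\bot$ contribute nothing.

The chain rule takes expectations under $\mathbb P_\circ$, which does not depend on $s$. We may therefore average over a uniform $s$ with the path held fixed. Then $\Pr(\tau\ge j)\le K^{-\min(j,\ell)}$, and so
$$\mathbb E\min(\tau,H)^2=\sum_{j=1}^H(2j-1)\Pr(\tau\ge j)\le\sum_{j\ge1}(2j-1)K^{-j}+H^2K^{-\ell}\le\frac6K+\frac1K.$$
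Summing over the calls proves the lemma. ∎

**Proof of Theorem 3.** *Part (a).* Let $\bar n<\infty$ bound the learner's expected number of calls in every member. We turn the learner into a procedure that guesses $s$.

Stop the learner if it attempts more than $8\bar n$ calls, and in that case use an arbitrary policy. By Markov's inequality this happens with probability at most $1/8$. Then run the returned policy from $\rho$ for $\ell$ steps, and let $\hat s$ be the actions played. By Lemma 5, in every member, $\hat s=s$ with probability at least
$$1-\tfrac14-\tfrac18-\tfrac14=\tfrac38.$$

By Lemma 6, $\mathbb P_s(\hat s=s)\ge3/8$ for every $s$. On the other hand, the average of $\mathbb P_\circ(\hat s=s)$ over $s$ is $K^{-\ell}\le1/8$. The average total variation distance between $\mathbb P_\circ$ and $\mathbb P_s$ is therefore at least $1/4$. By the inequalities of Pinsker and Jensen, the average relative entropy is at least $1/8$. Lemma 7 now gives
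$$\frac18\le\frac{567\,\sigma^2(8\bar n+\ell)}{K\beta^3}.\tag{12}$$
The term with $\ell$ is at most $567/(16\beta^2)<1/16$. Consequently,
$$\bar n\ge\frac{K\beta^3}{128\cdot567\,\sigma^2}=\frac{K\beta^5}{128\cdot567\cdot96^2\,\epsilon^2}\ge\frac{10^{-9}K\beta^5}{\epsilon^2}.$$

*Part (b).* Use the same guessing procedure, without stopping. Each of the $n$ sampled pairs is independent of the labels returned earlier, so almost surely its state is a root or $\bot$. Lemma 7 thus applies with $n_1=\ell$. We obtain (12) with $\bar n=0$, which is false. ∎

**Proof of Corollary 1.** For the upper bounds, an optimal policy is realizable, so by (2) the benchmark in Theorem 2 is at least the optimal return. The loss is nonnegative. By Markov's inequality, expected loss $\epsilon/4$ therefore gives success probability $3/4$.

For mixtures, Theorem 2(b) reaches this accuracy with $T=\lceil576\,d\beta^4/\epsilon^2\rceil$.

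For a general span, discard redundant features so that $\theta\mapsto\|\nu_\theta\|_1$ is a norm. Let $\Theta$ be the set of all $\theta$ for which $\nu_\theta$ is a probability distribution. It is nonempty, compact and convex. If $\Theta=\{\theta\}$, then $\pi_\theta$ is optimal by Lemmas 2 and 3. Otherwise, Theorem 2(a) applies with $b=d$ and $T=O(x\log x)$, where $x=d\beta^4/\epsilon^2$. In both settings the expected number of calls is at most $2\beta T$.

For the lower bounds, apply Theorem 3. Take $\mu$ to be the average of its fixed distributions, and take their densities as features, repeating some if necessary.

In (i), choose $K=\lfloor d/(2\log_2\beta)\rfloor$. Then $K\ge2$ and $K\ge d/(4\log_2\beta)$. Since $\ell\le2\log_2\beta-4$, we have $\ell K+1\le d$.

In (ii), choose $K=\lfloor(d-1)/3\rfloor\ge d/4$. Then $K\ge H$, so $\ell\le3$ and again $\ell K+1\le d$. ∎

### 4.3 Fitted SQL

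The proof uses the stability and telescoping properties established for tabular SQL in [7, Lemmas 1 and 2]. They survive when the increments are chosen by the threshold rule.

**Proof of Theorem 4.** We have $(k+1)Q_{k+1}=kQ_k+D_k$ and $0\le D_k\le V_{\max}$. Hence $Q_{k+1}$ and $W_{k+1}$ take values in $[0,V_{\max}]$, and so does $r(z_k)+\gamma W_{k+1}(y_k)$.

By the choice of $D_k$, the scalar factor in (6) is nonpositive when $w_{\theta_k}(z_k)>0$ and nonnegative otherwise. Thus $\langle\theta_k,g_k\rangle\le0$ and $\mathbb E\|g_k\|^2\le\kappa^2V_{\max}^2$. Lemma 1 gives $\mathbb E\|\theta_T\|^2\le\kappa^2V_{\max}^2/T$.

The functions $D_k$ and $W_{k+1}$ are determined before $z_k$ is drawn. They satisfy $\sum_{k<T}D_k=TQ_T$ and $\sum_{k<T}W_{k+1}=T\mathcal MQ_T$. Therefore
$$e_T=\frac1T\sum_{k<T}\mathbb E_k\,g_k=\theta_T-\frac1T\sum_{k<T}(g_k-\mathbb E_k\,g_k).$$
The last term is an average of martingale differences, so its second moment is also at most $\kappa^2V_{\max}^2/T$. The first claim follows from the triangle inequality in $L_2$.

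For the second claim, apply (7) with $V=\mathcal MQ_T$ and $\nu=\omega^\pi$. Using (1) and $Q_T\le V$, we get
$$(1-\gamma)\big(J(\pi)-\rho(V)\big)=\omega^\pi(\mathcal TQ_T-V)\le\omega^\pi(\mathcal TQ_T-Q_T),$$
with equality for $\pi=\pi_T$. Subtracting the two relations gives
$$J(\pi)-J(\pi_T)\le\beta\,(\omega^\pi-\omega^{\pi_T})(\mathcal TQ_T-Q_T).$$
Now add and subtract $\nu_\xi$. The claim follows from $\nu_\xi(\mathcal TQ_T-Q_T)=\langle\xi,e_T\rangle$ and $|\mathcal TQ_T-Q_T|\le V_{\max}$. ∎

## 5 Conclusions and Future Work

We have shown that, given a simulator with restarts, features for the occupancy of one good policy are enough for planning. No value function has to be represented, and no other policy has to be covered. DSL keeps the averaging rule of SQL and its $\beta^4/\epsilon^2$ scaling in the number of iterations, and it spends order $\beta$ calls on each iteration. In the parameter range of Theorem 3, the resulting factor $\beta^5/\epsilon^2$ cannot be improved by any algorithm.

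Several questions remain. Our bound for general spans that is free of norms relies on a barrier that may be expensive to compute, and it would be useful to attain it with updates as cheap as those of Algorithm 1. Our hard family uses a number of actions that grows with $d$, and wrong actions lead to states that the reference distribution does not cover. We do not know the exact rate with two actions, or when all policies are covered. Finally, when good value features are also available, one would like an algorithm that approaches the tabular $\beta^3$ rate while keeping the guarantee of Theorem 1 when they are not.
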